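# ε-Softmax with Unbounded Losses: Exact Risk Bounds under Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-softmax layer of Wang et al. keeps every output of a classifier within distance $\epsilon$ of a one-hot vector. Their excess risk bound assumes zero clean risk and a small modulus of continuity $\delta$ for the loss. For cross entropy and focal loss, $\delta$ is infinite. We prove a bound that needs neither assumption. It covers instance-dependent noise and any class whose logits can be scaled down, and it is attained in the worst case. For squared error it improves the rate from $\epsilon$ to $\epsilon^2$.

For realizable problems with at least three classes and a loss $\ell(u_y)$, we determine exactly when the layer works. The worst-case clean risk vanishes for all clean-label-dominant noise if and only if $\ell(u/2)-\ell(u)\to0$ as $u\to0$. The worst-case classification error vanishes if and only if $\ell$ is slowly varying at $0$. For cross entropy we find a sharp threshold on the noise. On one side the error is exactly zero at a positive $\epsilon$. On the other it is of order $1/\log(1/\epsilon)$, with an explicit constant. Add-one label smoothing moves all clean-label-dominant noise to the first side.

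## 1 Introduction

A standard way to learn from noisy labels is to minimize a loss whose minimizers are insensitive to the noise. Ghosh et al. [2] proved such tolerance for losses satisfying the symmetric condition
$$\sum_{k=1}^K L(f(\mathbf x),k)=\text{constant},\tag{1.1}$$
and asymmetric losses [3] extend it to a larger family. Zhou et al. [4] observed that (1.1) can also be obtained by restricting the outputs to permutations of one vector. They bounded the excess risk under symmetric noise when this restriction holds approximately.

Wang et al. [1] implemented the restriction with the $\epsilon$-softmax layer and treated asymmetric noise. Suppose that the sum in (1.1) changes by at most $\delta$ over distance $\epsilon$, and that some $f^*$ in the class has zero clean risk. Their main theorem states that the noisy minimizer satisfies
$$\mathcal R_L(f^*_\eta)\le 2\delta+\frac{2c\delta}{a}.\tag{1.2}$$
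Here $c$ is the probability that a label is correct, and $a$ is the smallest gap between the probabilities of the correct label and a wrong one. A later result for variation-bounded losses [6] has the same form and allows instance-dependent noise. Logit clipping [5] and double softmax [7] obtain guarantees by making the loss bounded.

All these excess risk bounds need the sum in (1.1) to have bounded oscillation. However, $\epsilon$-softmax outputs can have arbitrarily small coordinates. Unless the logarithm is clipped, $\delta=\infty$ for cross entropy (CE) and focal loss (FL), the two losses to which [1] applies the layer. This leaves a basic question: *for which losses and which noise does $\epsilon$-softmax give tolerance, and at what rate?*

We answer it by changing the point of comparison. Instead of a one-hot output, we use the output obtained as the logits shrink to zero. It keeps the predicted class, and every loss is finite there. Our contributions are as follows.

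- We prove a risk bound for bounded and unbounded losses, with no zero-risk assumption (Theorem 1), and show that it is attained (Theorem 2). The underlying inequality also gives (1.2) with a smaller constant.
- We characterize the losses that the layer makes asymptotically tolerant (Theorem 3). The conditions are necessary even for linear classifiers in the plane. For convex losses we also characterize zero error at a fixed $\epsilon$ (Theorem 4).
- We compute the worst-case limit for CE (Theorem 5). It can be positive, so the conclusion of [1] does not extend to CE uniformly over problems. We prove that it does extend to CE and FL on each fixed realizable problem whose logits have an integrable bound (Theorem 6).

## 2 Preliminary

**Problem Formulation.** Let $(\mathbf x,y)\sim\mathcal D$ with $y\in[K]$ and $K\ge2$. Let $\mathcal H$ be a class of measurable logit functions $h:\mathcal X\to\mathbb R^K$. For real $m\ge1$, put $s=1/(m+1)$. The layer of [1] is
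$$\Phi(\mathbf z)=(1-s)\mathbf e_t+s\,\mathbf p,\qquad \mathbf p=\operatorname{softmax}(\mathbf z),\quad t=\arg\max_k z_k,$$
with ties going to the smallest index. Its output is within $\epsilon=s\sqrt{1-1/K}$ of $\mathbf e_t$. A predictor is $f=\Phi\circ h$, and its clean error is $\operatorname{err}(f)=\Pr(t\ne y)$.

We consider losses
$$L(\mathbf u,k)=\ell(u_k)+\sum_{j\ne k}\ell_0(u_j).$$
The function $\ell$ is continuous and strictly decreasing on $(0,1]$, with $\ell(1)=0$. The function $\ell_0$ is continuous and nondecreasing on $[0,1)$, with $\ell_0(0)=0$. Both may be unbounded. The loss is *active* if $\ell_0=0$. Examples are CE, with $\ell(u)=-\log u$, and FL, with $\ell(u)=-(1-u)^\gamma\log u$. Squared error has $\ell(u)=(1-u)^2$ and $\ell_0(u)=u^2$.

**Label Noise Model.** Let $q_k=\Pr(\tilde y=k\mid\mathbf x,y)$, $\eta=1-q_y$ and $\bar\eta=\mathbb E\eta$. The noise may depend on the instance. We assume that it is *clean-label-dominant*: almost surely,
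$$0<a\le q_y-q_k\le A\le1\qquad\text{for all }k\ne y.$$
For class-conditional noise, $\mathbf q$ is the row $T_y$ of a transition matrix $T$, and $a$ denotes the smallest such gap in $T$.

**Expected Risk and Noise Tolerance.** For $\mathbf w\in[0,\infty)^K$, write $C_{\mathbf w}(\mathbf u)=\sum_kw_kL(\mathbf u,k)$. The clean and noisy risks are
$$\mathcal R_L(f)=\mathbb E\,L(f(\mathbf x),y),\qquad \mathcal R_L^\eta(f)=\mathbb E\,C_{\mathbf q}(f(\mathbf x)).$$
Minimizers need not exist. We call $f$ a *$\xi$-minimizer* if its noisy risk is within $\xi$ of the infimum over the class. Since $L\ge0$, an upper bound on $\mathcal R_L(f)$ also bounds the excess risk.

## 3 Methodology and Theoretical Investigation

All proofs are in Appendix B.

### 3.1 Robustness

**Comparison with a Reference.** The first lemma holds for any nonnegative loss and any class of simplex-valued functions.

**Lemma 1.** *Let $\mathbf w=\mathbf q-a\mathbf e_y$. If $\mathcal R_L^\eta(f)\le\mathcal R_L^\eta(f_0)+\xi<\infty$, then*
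$$\mathcal R_L(f)\le\mathcal R_L(f_0)+\frac{\mathbb E[C_{\mathbf w}(f_0(\mathbf x))-C_{\mathbf w}(f(\mathbf x))]+\xi}{a}.$$
*In particular, assume the hypotheses of (1.2), together with the inequalities $L(f_\eta^*(\mathbf x),k)\le L(f^*(\mathbf x),k)$ for $k\ne y$ that its proof in [1] uses. Then*
$$\mathcal R_L(f^*_\eta)\le\frac{2\delta}{a}\,\mathbb E\max_{k\ne y}q_k\le\frac{2c\delta}{a}-2\delta .$$

The larger gains come from a different reference.

**Definition 1 (Anchor and defect).** The *cell* of class $t$ is
$$U_t=\{(1-s)\mathbf e_t+s\mathbf p:\ \mathbf p>0,\ \mathbf 1^\top\mathbf p=1,\ p_t=\max_kp_k\}.$$
Its *anchor* is $\mathbf v_t=(1-s)\mathbf e_t+(s/K)\mathbf 1$. The *defect* of a weight vector $\mathbf w$ is
$$\Gamma_y(\mathbf w)=\sup_{\mathbf u\in U_y}\{C_{\mathbf w}(\mathbf v_y)-C_{\mathbf w}(\mathbf u)\}\ge0 .$$

The defect is the most that a correct prediction can gain over the anchor. With $\nu=1-s+s/K$ and $\psi=\ell-\ell_0$, define
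$$\tau=L(\mathbf v_1,1),\qquad \Lambda=L(\mathbf v_1,2),\qquad J=\Lambda-\tau,$$
$$G=\psi(s/2)-\psi(\nu),\qquad \omega=\ell(s/K)-\ell(s/2).$$
All five quantities are finite, and $J\ge G>0$. For every loss, $\tau\to0$ as $m\to\infty$.

**Assumption 1.** For each $\kappa>0$, the set $\mathcal H_\kappa=\{h\in\mathcal H:\|h(\mathbf x)\|_\infty\le\kappa\text{ a.s.}\}$ is nonempty. We write
$$\mathrm{opt}=\lim_{\kappa\downarrow0}\ \inf_{h\in\mathcal H_\kappa}\operatorname{err}(\Phi\circ h).$$

The assumption holds for every class of bounded functions closed under multiplication by $\lambda\in(0,1]$. This includes networks with a linear last layer on a compact domain. For such classes, opt is the best clean error, and zero clean risk implies $\mathrm{opt}=0$.

**Robustness Guarantee.**

**Theorem 1 (Risk Bound for Bounded and Unbounded Losses).** *Under Assumption 1, put $\zeta=\xi+AJ\,\mathrm{opt}$. Every $\xi$-minimizer satisfies*
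$$\mathcal R_L(f)\le\tau+\frac{\mathbb E\,\Gamma_y(\mathbf q-a\mathbf e_y)+\zeta}{a}\le\frac{\tau+\bar\eta\,\omega+\zeta}{a},\tag{3.1}$$
$$\operatorname{err}(f)\le\frac{\mathbb E\,\Gamma_y(\mathbf q)+\zeta}{aG}.\tag{3.2}$$

Thus the modulus $\delta$ is replaced by $\omega$, which involves only two values of $\ell$. For CE, $\omega=\log(K/2)$ and $\tau\le1/m$. The theorem also improves the rate for a loss to which (1.2) applies.

**Corollary 1.** *For squared error, under Assumption 1, every $\xi$-minimizer has $\mathcal R_L(f)\le(\epsilon^2+\zeta)/a$. In contrast, $\delta\ge(K-1)\epsilon$ in (1.2).*

### 3.2 Tightness

Fix a transition matrix $T$. A *realizable problem* is a pair $(\mathcal D,\mathcal H)$ satisfying Assumption 1 with $\mathrm{opt}=0$. Define the worst-case clean risk
$$\mathsf R_m(T)=\sup_{\text{realizable problems}}\ \lim_{\xi\downarrow0}\ \sup\{\mathcal R_L(f):f\text{ is a }\xi\text{-minimizer}\}.$$
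Define $\mathsf E_m(T)$ in the same way with $\operatorname{err}(f)$. In a realizable problem the best clean risk is at most $\tau$, so the worst-case excess risk is within $\tau$ of $\mathsf R_m(T)$.

**Theorem 2 (Matching Lower Bounds).** *Let $\Gamma_T=\max_y\Gamma_y(T_y)$.*

*(a) For every loss, $\mathsf R_m(T)\ge\max\{\tau,\ \ell(s/2)\,\mathsf E_m(T)\}$ and*
$$\frac{\Gamma_T}{\Gamma_T+aJ}\le\mathsf E_m(T)\le\frac{\Gamma_T}{aG}.$$

*(b) Let $L$ be active and let the rows of $T$ be permutations of one another. Put $B=\tau+\Gamma_1(T_1-a\mathbf e_1)/a$. Then*
$$\min\{B,\ell(s/2)\}\le\mathsf R_m(T)\le B.$$

*(c) Let $\ell$ be unbounded and let $T$ have a strictly positive row. There is a linearly separable distribution on $\mathbb R^2$ such that, for all small $\xi$, every $\xi$-minimizer over the class of all linear maps has error at least $\Gamma_T/(2K\Lambda)$.*

In the setting of (b), the first bound in (3.1) is therefore exact whenever it is at most $\ell(s/2)$. Part (c) shows that the defect also matters for a standard hypothesis class. We use it to characterize the losses for which the layer succeeds.

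**Theorem 3 (Characterization of Tolerant Losses).** *Let $K\ge3$ and let $\ell_0$ be bounded. As $m\to\infty$:*

*(i) $\mathsf R_m(T)\to0$ for every clean-label-dominant $T$ if and only if $\ell(u/2)-\ell(u)\to0$ as $u\downarrow0$.*

*(ii) $\mathsf E_m(T)\to0$ for every such $T$ if and only if $\ell(u/2)/\ell(u)\to1$ as $u\downarrow0$.*

*Both equivalences remain true if only linear classifiers on $\mathbb R^2$ are considered. For $K=2$, both limits are zero for every loss.*

The condition in (ii) is slow variation in the sense of Karamata [14]. Table 1 gives examples.

*Table 1: Asymptotic tolerance of active losses for $K\ge3$.*

| $\ell(u)$ | Covered by (1.2) | $\mathsf R_m\to0$ for all $T$ | $\mathsf E_m\to0$ for all $T$ |
|---|:-:|:-:|:-:|
| bounded | ✓ | ✓ | ✓ |
| $(-\log u)^\alpha$, $0<\alpha<1$ | ✗ | ✓ | ✓ |
| CE, FL | ✗ | ✗ | ✓ |
| $u^{-\alpha}-1$, $\alpha>0$ | ✗ | ✗ | ✗ |

### 3.3 Exact Noise Tolerance

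By Theorem 2(a), the worst-case error is zero exactly when the defect vanishes. For convex losses this is a system of linear inequalities in the noise.

**Theorem 4 (Zero-Error Threshold).** *Let $\ell$ and $\ell_0$ be convex and differentiable on $(0,1)$, and put $\mathbf d=\nabla C_{\mathbf q}(\mathbf v_y)$. Then $\Gamma_y(\mathbf q)=0$ if and only if $d_k\le\frac1K\sum_jd_j$ for all $k\ne y$. For an active loss, this condition is*
$$K\min_{k\ne y}q_k\ \ge\ \sum_{j\ne y}q_j+\rho\,q_y,\qquad\rho=\frac{\ell'(\nu)}{\ell'(s/K)}.\tag{3.3}$$
*If (3.3) holds almost surely and Assumption 1 holds with $\mathrm{opt}=0$, then every $\xi$-minimizer satisfies*
$$\operatorname{err}(f)\le\frac{\xi}{aG},\qquad\mathcal R_L(f)\le\tau+\frac\xi a .$$
*If (3.3) fails for a row of $T$, then $\mathsf E_m(T)>0$.*

For CE, $\rho=1/(Km+1)$. Condition (3.3) asks the wrong labels to be spread fairly evenly. This can be enforced by label smoothing, which was studied under label noise in [13].

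**Corollary 2.** *Let $L$ be active, convex and differentiable, with $\rho<1$. Let Assumption 1 hold with $\mathrm{opt}=0$, and take $\beta\ge\frac1{1-\rho}-\frac1K$. Train against the targets $(\mathbf e_{\tilde y}+\beta\mathbf 1)/(1+K\beta)$. Under any clean-label-dominant noise, every $\xi$-minimizer of this objective satisfies*
$$\operatorname{err}(f)\le\frac{(1+K\beta)\xi}{aG},\qquad\mathcal R_L(f)\le\tau+\frac{(1+K\beta)\xi}{a}.$$
*For CE, $\beta=1$ works for every $m\ge1$.*

As $\xi\to0$, these bounds no longer depend on the noise. The choice of $\beta$ requires no knowledge of it either.

### 3.4 Cross Entropy and Focal Loss

**The Worst Case.** Given $\mathbf q$ with $\eta>0$, let $\theta>0$ be the unique solution of $\sum_{k\ne y}(q_k-\theta)_+=\theta$. Define
$$\Gamma_y^\infty(\mathbf q)=\sum_{k\ne y,\ q_k>0}q_k\log\frac{K\min\{q_k,\theta\}}{\eta}.$$
Set $\Gamma_y^\infty(\mathbf q)=0$ if $\eta=0$, and let $\Gamma_T^\infty=\max_y\Gamma^\infty_y(T_y)$.

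**Theorem 5 (Exact Asymptotics for CE).** *For CE and every $m\ge1$,*
$$\frac{\Gamma_T^\infty\log(2m+2)}{\Gamma_T^\infty+a\log(Km+1)}\le\log(2m+2)\,\mathsf E_m(T)\le\mathsf R_m(T)\le\frac{\Gamma_T^\infty+1/m}{a}.$$
*Hence both $\mathsf R_m(T)$ and $\mathsf E_m(T)\log m$ converge to $\Gamma_T^\infty/a$. This limit is zero if and only if*
$$T_{yk}\ge(1-T_{yy})/K\qquad\text{for all }k\ne y.$$
*If all these inequalities are strict, then $\mathsf E_m(T)=0$ for all large $m$.*

**A Fixed Problem.** The hard problems in Theorem 5 change with $m$. For a fixed problem the clean risk does vanish, and Assumption 1 is not needed.

**Theorem 6 (Asymptotic Tolerance of CE and FL).** *Let $L$ be active with $\ell(u)+\log u\to0$ as $u\downarrow0$, as for CE and FL. Fix $\mathcal D$, the noise and $\mathcal H$. Suppose that $\inf_{h\in\mathcal H}\operatorname{err}(\Phi\circ h)=0$, and that $\|h(\mathbf x)\|_\infty\le H(\mathbf x)$ for all $h\in\mathcal H$, where $\mathbb EH<\infty$. If $f_m$ is a $\xi_m$-minimizer and $\xi_m\to0$, then*
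$$\mathcal R_L(f_m)\to0,\qquad\operatorname{err}(f_m)=o(1/\log m).$$
*The same holds when the training loss is $\alpha L+\beta L_{\rm MAE}$ with fixed $\alpha>0$ and $\beta\ge0$. Here $L_{\rm MAE}(\mathbf u,k)=2(1-u_k)$ may be evaluated on either the softmax or the $\epsilon$-softmax output.*

The last statement covers the unclipped forms of CE$_\epsilon$+MAE and FL$_\epsilon$+MAE from [1].

## 4 Evaluation on Standard Noise Models

We evaluate the bounds for CE in closed form. No experiments are involved.

**Symmetric Noise.** Let $q_k=\eta/(K-1)$ for $k\ne y$, with $0<\eta<1-1/K$. Substituting in (3.3) gives
$$\mathsf E_m(T)=0\iff m+1\ge\frac{K-1}{K\eta}.$$
For $K=10$ and $\eta=0.2$, the value $m=4$ already gives zero error.

**Pair-Flip Noise.** Let each class flip to the next with probability $\eta<1/2$. Then $a=1-2\eta$ and $T_1-a\mathbf e_1=\eta(\mathbf e_1+\mathbf e_2)$. On $U_1$ we have $u_2\le s/2$ and $u_1\le1-u_2$. The supremum of $u_1u_2$ is $(1-s/2)s/2$, approached as $\mathbf p\to(\frac12,\frac12,0,\dots,0)$. Theorem 2(b) gives
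$$\mathsf R_m(T)=\log\frac{m+1}{m+1/K}+\frac{\eta}{1-2\eta}\log\frac{K(2m+1)}{4(m+1/K)},$$
provided the right side is at most $\log(2m+2)$. The limit is $\frac{\eta}{1-2\eta}\log\frac K2$, which is positive for $K\ge3$ and $\eta>0$. For $K=10$, $\eta=0.2$ and $m=10^5$, Theorem 5 places the worst-case error between $0.037$ and $0.044$.

## 5 Conclusion

Comparing with the anchor extends the risk bound for $\epsilon$-softmax to unbounded losses and makes it sharp. Asymptotic tolerance is governed by the variation of the loss near zero. For convex losses, exact tolerance is governed by how evenly the wrong labels are spread. Label smoothing can always supply that evenness for CE.

## A Limitation and Discussion

Like (1.2), our results concern global optimization of the population risk. They make no claim about gradient descent or finite samples. Near-minimizers in Theorem 4 may have very small logits. We do not claim that the coefficient of opt in Theorem 1 is optimal.

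**The Assumption on the Class.** A uniform bound for CE needs some condition on $\mathcal H$. Take one input with label 1 and $\eta>0$, and let $\mathcal H=\{\lambda\mathbf e_1:\lambda\ge\lambda_0\}\cup\{\mathbf e_2\}$. The infimum of the clean risk is zero, but $\lambda\mathbf e_1$ has noisy risk at least $\eta\lambda$. For large $\lambda_0$, the noisy minimizer is $\mathbf e_2$, which is always wrong.

**The Additional Inequalities in Lemma 1.** These are absent from the statement in [1], but cannot be dropped. Let $K=3$, $\ell(u)=2(1-u)^2$ and $\ell_0(u)=1-(1-u)^2$. This loss is symmetric, so $\delta=0$. For $\mathbf q=(0.6,0.4,0)$ we have $C_{\mathbf q}(1-r,r,0)=1.2-0.4r+r^2$. The noisy minimizer over the $\epsilon$-neighborhood of the one-hot vectors is therefore not $\mathbf e_1$, and its clean risk is positive. Theorem 1 does not use these inequalities.

**Comparing with Earlier Arguments.** Exact tolerance was already known for symmetric and asymmetric losses [2, 3], and the zero-one loss is analyzed in [8]. Terms like $A\,\mathrm{opt}/a$ appear in [2].

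Small logits are used in [9, 10, 11] to make a smooth loss nearly linear under symmetric noise. Here they play a different role: they preserve the jump of $\Phi$ between cells and suppress the variation within a cell.

The coordinate swap in Lemma 2 below is standard [15]. The construction for Theorem 2(c) is in the spirit of [12]. The formula for $\Gamma^\infty$ comes from an order-restricted multinomial likelihood problem [16]. The proof of Theorem 6 adapts the classical convergence argument for penalty methods [17].

## B Proof of Theorems

We use the following facts throughout.

- Every $\mathbf u\in U_t$ has $u_t\ge\nu>1/2$ and $u_k\le s/2$ for $k\ne t$. Hence $\mathcal R_L(f)\ge\ell(s/2)\operatorname{err}(f)$.
- For an active loss, $L(\mathbf u,t)\le\tau$ on $U_t$.
- For a probability vector $\mathbf q$, $C_{\mathbf q}(\mathbf v_t)=\Lambda-q_tJ$.
- As $\mathbf z\to\mathbf 0$, we have $\Phi(\mathbf z)-\mathbf v_{t(\mathbf z)}\to\mathbf 0$, and $L$ is continuous at the anchors.
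- The outputs $\Phi(\mathbf z)$, where $\mathbf z$ has its unique maximum at $y$, are dense in $U_y$.

The defect is a supremum of linear functions of $\mathbf w$, so it is measurable. We write $R_0=\mathbb E\,C_{\mathbf q}(\mathbf v_y)$.

**Proof of Lemma 1.** Apply the identity
$$\mathcal R^\eta_L(f)=a\mathcal R_L(f)+\mathbb E\,C_{\mathbf w}(f(\mathbf x))\tag{B.1}$$
to $f$ and $f_0$, and subtract. This proves the first claim.

For the second, take $f_0=f^*$ and $\xi=0$. Let $b=\max_{k\ne y}q_k$ and $r_k=L(f^*(\mathbf x),k)-L(f_\eta^*(\mathbf x),k)$. For $k\ne y$ we have $r_k\ge0$ and $w_k\le b$. Also $r_y\le0$ and $w_y\ge b$. Therefore $\sum_kw_kr_k\le b\sum_kr_k$.

Both outputs are within $\epsilon$ of permutations of a fixed vector, and the sum in (1.1) is constant on those permutations. Hence $\sum_kr_k\le2\delta$. Finally, $\mathbb Eb\le c-a$. ∎

**Lemma 2.** *Let $w_y=\max_kw_k$ and $\mathbf u\in U_t$. Then*
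$$C_{\mathbf w}(\mathbf u)\ge C_{\mathbf w}(\mathbf v_y)-\Gamma_y(\mathbf w)+(w_y-w_t)G.\tag{B.2}$$
*Moreover,*
$$\Gamma_y(\mathbf w)\le\omega\sum_{k\ne y}w_k+\tau\|\mathbf w\|_1.\tag{B.3}$$

*Proof.* For $t=y$, (B.2) follows from the definition. Otherwise, swap coordinates $t$ and $y$ of $\mathbf u$ to obtain $\mathbf u'\in U_y$. Then
$$C_{\mathbf w}(\mathbf u)-C_{\mathbf w}(\mathbf u')=(w_y-w_t)\big(\psi(u_y)-\psi(u_t)\big)\ge(w_y-w_t)G,$$
because $\psi$ is decreasing. This proves (B.2).

Now let $\mathbf u\in U_y$ and $k\ne y$. We have $L(\mathbf u,k)\ge\ell(s/2)+\ell_0(\nu)$, while
$$L(\mathbf v_y,k)=\ell(s/K)+\ell_0(\nu)+(K-2)\ell_0(s/K).$$
Since $\tau\ge(K-1)\ell_0(s/K)$, the difference $L(\mathbf v_y,k)-L(\mathbf u,k)$ is at most $\omega+\tau$. For $k=y$ it is at most $\tau$. Summing with weights gives (B.3). ∎

**Proof of Theorem 1.** For $h\in\mathcal H_\kappa$, uniformly as $\kappa\downarrow0$,
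$$\mathcal R_L^\eta(\Phi\circ h)=R_0+J\,\mathbb E(q_y-q_t)+o(1)\le R_0+AJ\operatorname{err}(\Phi\circ h)+o(1).$$
So every $\xi$-minimizer has $\mathcal R_L^\eta(f)\le R_0+\zeta$.

The vector $\mathbf w=\mathbf q-a\mathbf e_y$ is nonnegative and has a largest entry at $y$. By (B.1) and (B.2),
$$\mathcal R_L^\eta(f)\ge a\mathcal R_L(f)+R_0-a\tau-\mathbb E\,\Gamma_y(\mathbf w).$$
This gives the first inequality in (3.1). The second follows from (B.3) and $\|\mathbf w\|_1=1-a$.

Applying (B.2) to $\mathbf q$ instead gives
$$\mathcal R_L^\eta(f)\ge R_0-\mathbb E\,\Gamma_y(\mathbf q)+aG\operatorname{err}(f),$$
which proves (3.2). ∎

**Proof of Corollary 1.** Here $L(\mathbf u,k)=\|\mathbf u-\mathbf e_k\|_2^2$ and $\tau=\epsilon^2$. For $\mathbf u\in U_y$,
$$L(\mathbf v_y,k)-L(\mathbf u,k)=\|\mathbf v_y\|_2^2-\|\mathbf u\|_2^2+2s(p_k-1/K).$$
This is largest at $k=y$, where it is at most $\tau$. Thus $\Gamma_y(\mathbf q-a\mathbf e_y)\le(1-a)\epsilon^2$, and (3.1) gives the bound.

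The points $\mathbf e_1$ and $\mathbf v_1$ are at distance $\epsilon$. Their summed losses differ by $K(1-\|\mathbf v_1\|_2^2)=(K-1)s(2-s)\ge(K-1)\epsilon$. ∎

**Proof of Theorem 2.** The upper bounds follow from Theorem 1.

In (a) and (b) we use finite input spaces with deterministic clean labels. Let $h_\lambda(\mathbf x)=\lambda\mathbf e_{y(\mathbf x)}$. Any class containing $\{h_\lambda:0<\lambda\le\lambda_0\}$ gives a realizable problem. As $\lambda_0\downarrow0$, the noisy risks of these functions tend uniformly to $R_0$, and their clean risks tend uniformly to $\tau$. Taking only these functions proves $\mathsf R_m(T)\ge\tau$. The inequality $\mathsf R_m(T)\ge\ell(s/2)\mathsf E_m(T)$ follows from the first fact above.

*(a)* Assume $\Gamma_T>0$, attained at row $y$, and fix $0<g<\Gamma_T$. Choose $\mathbf z$ with its unique maximum at $y$ such that $C_{T_y}(\Phi(\mathbf z))\le C_{T_y}(\mathbf v_y)-g$. Choose $i\ne j$ with $T_{ii}-T_{ij}=a$.

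Take two inputs with labels $y,i$ and masses $1-\pi,\pi$, where $0<\pi<g/(g+aJ)$. Add to the functions $h_\lambda$ one function $\bar h$ with values $\mathbf z$ and $\lambda_0\mathbf e_j$ at these inputs. As $\lambda_0\downarrow0$, its noisy risk has limit at most
$$R_0-(1-\pi)g+\pi aJ<R_0.$$
For small $\lambda_0$ and then small $\xi$, it is the only $\xi$-minimizer. Its error is $\pi$. Let $\pi$ increase to $g/(g+aJ)$, and then let $g$ increase to $\Gamma_T$.

*(b)* Put $\mathbf w=T_1-a\mathbf e_1$ and choose $j\ne1$ with $w_j=w_1$. If $B=\tau$, the claim is already proved. Otherwise fix $r$ with $\tau<r<\min\{B,\ell(s/2)\}$. Choose $\mathbf z$ with its unique maximum at 1 such that $\mathbf u=\Phi(\mathbf z)$ satisfies
$$C_{\mathbf w}(\mathbf v_1)-C_{\mathbf w}(\mathbf u)>a(r-\tau).$$
Since $L(\mathbf u,1)\le\tau<r<L(\mathbf u,j)$, there is $\pi\in(0,1)$ with $(1-\pi)L(\mathbf u,1)+\pi L(\mathbf u,j)=r$.

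Take two inputs, both with label 1, of masses $1-\pi$ and $\pi$. Let $\bar h$ equal $\mathbf z$ at the first. At the second, let it equal $\mathbf z$ with coordinates 1 and $j$ swapped. Its clean risk is $r$. The swap preserves $C_{\mathbf w}$, so by (B.1) its noisy risk is
$$ar+C_{\mathbf w}(\mathbf u)<a\tau+C_{\mathbf w}(\mathbf v_1)=R_0 .$$
Add $\bar h$ to the functions $h_\lambda$. As in (a), it is the only $\xi$-minimizer for small $\lambda_0$ and $\xi$. Thus $\mathsf R_m(T)\ge r$.

*(c)* Assume $\Gamma_T>0$. The argument will not use the tie rule, so we may relabel the classes. Arrange that row 1 attains $\Gamma_T$ and that row 1 or row $K$ is strictly positive. Put $\pi=\Gamma_T/(2K\Lambda)$. Since $\Gamma_T\le C_{T_1}(\mathbf v_1)<\Lambda$, we have $K\pi<1/2$. For small $\gamma>0$, use the following distribution.

| Input | Clean label | Mass |
|---|:-:|:-:|
| $\mathbf x_1=(1,0)$ | $1$ | $1-K\pi$ |
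| $\mathbf x_k=(\gamma,(k-1)\gamma^2)$, $2\le k\le K$ | $k$ | $\pi$ each |
| $\mathbf x_+=(0,1)$ | $K$ | $\pi/2$ |
| $\mathbf x_-=(0,-1)$ | $1$ | $\pi/2$ |

The linear scores $h_j(\mathbf x)=2(j-1)x^{(2)}-\gamma(j-1)^2x^{(1)}$ classify every point strictly correctly. In particular, at $\mathbf x_k$ with $k\ge2$ they equal $\gamma^2[(k-1)^2-(j-k)^2]$. So the problem is realizable.

Choose $g<\Gamma_T$ with $\sigma:=(1-K\pi)g-\Gamma_T/2>0$. Choose $\mathbf z^\circ$ with $C_{T_1}(\Phi(\mathbf z^\circ))\le C_{T_1}(\mathbf v_1)-g$. The matrix $[\mathbf z^\circ,\mathbf 0]$ has logits tending to zero at every point except $\mathbf x_1$ as $\gamma\downarrow0$. Those points contribute at most $K\pi\Lambda+o(1)=\Gamma_T/2+o(1)$ to the noisy risk. Hence every $\xi$-minimizer with $\xi\le\sigma/2$ satisfies
$$\mathcal R^\eta_L(f)\le(1-K\pi)C_{T_1}(\mathbf v_1)-\sigma/2+o(1).\tag{B.4}$$
For small $\gamma$, the right side is at most $\Lambda$.

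Let $W=[\mathbf z,\mathbf z']$ be such a minimizer, and let $\mu>0$ be the smallest entry of the positive row. At the corresponding point $\mathbf x_\pm$, the vector $\mathbf p=\operatorname{softmax}(\pm\mathbf z')$ satisfies
$$(\pi/2)\,\mu\,\ell(sp_j)\le\Lambda\qquad\text{for all }j\ne t.$$
Since $\ell$ is unbounded, all $p_j$ are bounded below by a positive constant independent of $\gamma$ and $W$. Therefore $\max_jz'_j-\min_jz'_j\le B_0$, with $B_0$ independent of $\gamma$ and $W$.

Suppose that $W$ classifies all of $\mathbf x_1,\dots,\mathbf x_K$ correctly. Then for each $k\ge2$,
$$0\le z_1-z_k\le(k-1)\gamma(z'_k-z'_1)\le K\gamma B_0 .$$
Its output at $\mathbf x_1$ is thus within $o(1)$ of $\mathbf v_1$, uniformly in $W$. Its noisy risk is then at least $(1-K\pi)C_{T_1}(\mathbf v_1)-o(1)$. This contradicts (B.4) for small $\gamma$.

So $W$ misclassifies one of $\mathbf x_1,\dots,\mathbf x_K$. Each has mass at least $\pi$. ∎

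**Proof of Theorem 3.** Theorem 1 gives
$$\mathsf R_m(T)\le\frac{\tau+\omega}{a},\qquad\mathsf E_m(T)\le\frac{\tau+\omega}{a\,\ell(s/2)}.\tag{B.5}$$
For $K=2$ we have $\omega=0$, so both tend to zero.

Let $K\ge3$. For a decreasing function $\varphi$, the property $\varphi(u/r)-\varphi(u)\to0$ does not depend on the choice of $r>1$. Indeed, any such ratio is at most a power of any other, so monotonicity and telescoping apply. Use this for $\varphi=\ell$ and $\varphi=\log\ell$, with $r=K/2$. The conditions in (i) and (ii) become $\omega\to0$ and $\omega/\ell(s/2)\to0$, respectively. Sufficiency now follows from (B.5).

Suppose that either condition fails. Then $\ell$ is unbounded, since a finite positive limit at zero would imply both. Also, $\omega$ is bounded away from zero along a sequence $m\to\infty$.

Choose $T$ with first row $(\frac23,\frac13,0,\dots,0)$ and all other rows strictly positive with dominant diagonal. Let $\mathbf u\in U_1$ approach $(1-s/2,s/2,0,\dots,0)$. This gives
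$$\Gamma_T\ge\tfrac13\big[\omega+\ell_0(\nu)-\ell_0(1-s/2)\big]-\tfrac23\big[\ell(1-s/2)+\ell_0(s/2)\big]=\omega/3-o(1),$$
because $\ell_0$ has a finite limit at 1. For large $m$, we also have $\Lambda\le2\ell(s/K)=2(\omega+\ell(s/2))$. Along any sequence on which $\omega$ stays away from zero, Theorem 2(c) therefore eventually yields
$$\mathsf E_m(T)\ge\frac{\omega}{16K(\omega+\ell(s/2))},\qquad\mathsf R_m(T)\ge\frac{\min\{\omega,\ell(s/2)\}}{32K}.$$
Both bounds are witnessed by linear classifiers on $\mathbb R^2$.

If the condition in (i) fails, the second bound stays positive. If the condition in (ii) fails, choose a sequence on which $\omega/\ell(s/2)$ stays away from zero. Then the first bound stays positive. ∎

**Proof of Theorem 4.** Put $\bar d=\frac1K\sum_jd_j$. Every $\mathbf u\in U_y$ satisfies
$$\mathbf u-\mathbf v_y=s\sum_{k\ne y}(p_y-p_k)\big(\mathbf 1/K-\mathbf e_k\big),$$
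with nonnegative coefficients. By convexity,
$$C_{\mathbf q}(\mathbf u)-C_{\mathbf q}(\mathbf v_y)\ge s\sum_{k\ne y}(p_y-p_k)(\bar d-d_k).$$
So the defect vanishes if $d_k\le\bar d$ for all $k\ne y$.

Conversely, suppose $d_k>\bar d$ for some $k\ne y$. For small $r>0$, the point $\mathbf v_y+r(\mathbf 1/K-\mathbf e_k)$ lies in $U_y$ and has strictly smaller $C_{\mathbf q}$. So the defect is positive.

For an active loss, $d_k=q_k\ell'(s/K)$ for $k\ne y$, and $d_y=\rho q_y\ell'(s/K)$. Dividing by $\ell'(s/K)<0$ gives (3.3). Since $L(\mathbf u,y)\le\tau$ on $U_y$, we also have $\Gamma_y(\mathbf q-a\mathbf e_y)\le\Gamma_y(\mathbf q)$. The remaining claims follow from Theorems 1 and 2(a). ∎

**Proof of Corollary 2.** The smoothed objective is the noisy risk for $\mathbf q'=(\mathbf q+\beta\mathbf 1)/(1+K\beta)$, whose gap is at least $a/(1+K\beta)$. Condition (3.3) is homogeneous, so we may check it on $\mathbf q+\beta\mathbf 1$. Its left side is at least $K\beta$. Its right side is
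$$K\beta+1-(1-\rho)(q_y+\beta)\le K\beta,$$
because $q_y\ge1/K$. Apply Theorem 4. For CE, $\frac1{1-\rho}-\frac1K=1+\frac1{Km}-\frac1K\le1$. ∎

**Proof of Theorem 5.** We first show that
$$\Gamma_y^\infty(\mathbf q)=\sup\Big\{\sum_{k\ne y}q_k\log(Kp_k):\ \mathbf p>0,\ \mathbf 1^\top\mathbf p=1,\ p_y=\max_kp_k\Big\}.\tag{B.6}$$
This is clear if $\eta=0$. Otherwise put $p_y^*=\theta/\eta$ and $p_k^*=\min\{q_k,\theta\}/\eta$ for $k\ne y$. The equation for $\theta$ makes $\mathbf p^*$ a probability vector, and $p^*_y$ is a largest entry.

Write $q_k=\min\{q_k,\theta\}+(q_k-\theta)_+$ and use $p_k\le p_y$ on the second part. For every feasible $\mathbf p$, Gibbs' inequality then gives
$$\sum_{k\ne y}q_k\log(Kp_k)\le\eta\sum_jp_j^*\log(Kp_j)\le\eta\sum_jp_j^*\log(Kp_j^*).$$
Both steps are equalities at $\mathbf p^*$, with $0\log0=0$. The value is approached by mixing $\mathbf p^*$ with the uniform vector. This proves (B.6) and shows that
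$$\Gamma_y^\infty(\mathbf q)=\eta\,\mathrm{KL}(\mathbf p^*\,\|\,\mathbf 1/K).$$
If $\mathbf p^*$ is uniform, then $q_k\ge\eta/K$ for all $k\ne y$. Conversely, these inequalities imply $\theta=\eta/K$, and then $\mathbf p^*$ is uniform.

For $\mathbf w\in\{\mathbf q,\ \mathbf q-a\mathbf e_y\}$ and $\mathbf u\in U_y$,
$$C_{\mathbf w}(\mathbf v_y)-C_{\mathbf w}(\mathbf u)=w_y\big(\tau-L(\mathbf u,y)\big)+\sum_{k\ne y}q_k\log(Kp_k).$$
Since $0\le L(\mathbf u,y)\le\tau$, we obtain
$$\Gamma_y^\infty(\mathbf q)\le\Gamma_y(\mathbf w)\le\Gamma_y^\infty(\mathbf q)+w_y\tau .$$
For CE, $\tau\le1/m$, $J=\log(Km+1)$ and $\ell(s/2)=\log(2m+2)$. The upper bound in the theorem now follows from (3.1), using $w_y\le1-a$. The other two inequalities follow from Theorem 2(a).

Finally, if every $T_{yk}>(1-T_{yy})/K$, then (3.3) holds for all large $m$, since $\rho\to0$. ∎

**Proof of Theorem 6.** Put $M=\log(m+1)$. Uniformly in $\mathbf z$ and $k$,
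$$L(\Phi(\mathbf z),k)=\mathbb I(k\ne t)\big(M+\log(1/p_k)\big)+o(1).\tag{B.7}$$
This follows from $u_k\le s$ for $k\ne t$ and $L(\Phi(\mathbf z),t)\le\tau$. Define two functionals that do not depend on $m$:
$$N(h)=\mathbb E(q_y-q_t),\qquad V(h)=\mathbb E\sum_{k\ne t}q_k\log(1/p_k).$$
They satisfy
$$a\operatorname{err}(\Phi\circ h)\le N(h)\le\operatorname{err}(\Phi\circ h),\qquad 0\le V(h)\le\log K+2\,\mathbb EH.$$
By (B.7), uniformly over $\mathcal H$,
$$\mathcal R_L^\eta(\Phi\circ h)=M\bar\eta+MN(h)+V(h)+o(1).$$

Let $V_0=\lim_{r\downarrow0}\inf\{V(h):N(h)\le r\}$. It is finite because $\inf_hN(h)=0$ and $V$ is bounded. For each fixed $m$, we have $\inf_h(MN(h)+V(h))\le V_0$. Writing $f_m=\Phi\circ h_m$, we get
$$MN(h_m)+V(h_m)\le V_0+o(1).\tag{B.8}$$
This first gives $N(h_m)\to0$. By the definition of $V_0$, it follows that $\liminf V(h_m)\ge V_0$. Substituting back into (B.8) yields $MN(h_m)\to0$, and hence $M\operatorname{err}(f_m)\to0$.

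Using (B.7) once more,
$$\mathcal R_L(f_m)\le M\operatorname{err}(f_m)+\mathbb E\big[\mathbb I(t\ne y)(\log K+2H)\big]+o(1).$$
The expectation tends to zero because $H$ is integrable and $\operatorname{err}(f_m)\to0$.

For the combined loss, divide the objective by $\alpha$. MAE on the softmax output adds to $V$ a bounded nonnegative functional independent of $m$. MAE on the $\epsilon$-softmax output equals $2\,\mathbb I(k\ne t)+O(s)$, so it replaces $M$ by $M+2\beta/\alpha$ in the objective. The same argument applies in both cases. ∎
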